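\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\fh}{f_{\hh}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ii}{\mathrm i}
\newcommand{\zz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ttr}{T_{\rm train}}
\newcommand{\Tte}{T_{\rm test}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Quantum FALKON: Optimal Kernel Learning\\ with $n^{13/12}$ Kernel Evaluations}
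\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression on $n$ examples has excess risk $O(n^{-1/2})$. FALKON reaches this
accuracy with about $n^{3/2}$ kernel evaluations for training and $n^{1/2}$ for each prediction.
We determine how many are needed on a quantum computer. Up to logarithmic factors, the answer is
$n^{13/12}$ for training and $n^{1/3}$ for each prediction. Our algorithm works for every bounded
kernel, learns from classical data and returns a classical Nystr\"om model. The matching lower
bounds hold for arbitrary quantum algorithms, which may query any entries of the kernel matrix,
adaptively and in superposition. We also find the exact exponents under source and capacity
conditions, where training can take fewer kernel evaluations than there are examples.
\end{abstract}

\section{Introduction}

A large scale learning method should be judged by what it spends to reach the best accuracy that
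the data allow. For kernel methods the reference point is FALKON, due to Rudi, Carratino and
Rosasco \cite{falkon}. It attains the minimax excess risk $n^{-1/2}$ with $\Ot(n\sqrt n)$ kernel
evaluations, and then predicts with $\Ot(\sqrt n)$. Its authors pointed out that the statistical
lower bounds for this problem had no computational counterpart.

Kernel least squares was also among the first learning problems proposed for quantum computers
\cite{rebentrost,zhao}. The early algorithms promised exponential gains. These disappear when the
regularization and the precision are set as learning theory requires, and only polynomial gains
remain possible \cite{ciliberto}. This leaves a concrete question: at equal statistical accuracy,
can a quantum computer do better than FALKON for every kernel, and by how much?

We answer this question for the number of kernel evaluations. We give an algorithm that trains
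with $\Ot(n^{13/12})$ evaluations and predicts with $\Ot(n^{1/3})$, and we prove that neither
exponent can be lowered. Since FALKON's costs cannot be lowered classically, the quantum advantage
is unconditional in this model. The algorithm uses Nystr\"om approximation three times. As in
FALKON, it reduces the problem and it provides the preconditioner. In addition, it removes most of
the variance from a quantum estimate of each function value. The lower bound is the main technical
contribution. The entries of a kernel matrix are tied together by positive definiteness, and we
develop a complex-analytic form of the polynomial method that copes with this dependence.

Sect.~\ref{s:back} fixes the model and reviews what is known. Sect.~\ref{s:alg} describes the
algorithm, and Sect.~\ref{s:theory} states and discusses the theorems. All proofs are in the
appendices. The work is theoretical and has no experiments.

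\section{Statistical and Computational Trade-offs\\ with Quantum Access}\label{s:back}

Let $(x_i,y_i)_{i=1}^n$ be independent draws from $\rho$, with $|y|\le1$. Let $K$ be a positive
definite kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\hh$. As in
\cite{falkon}, we assume that ${\cal E}(f)=\E(f(x)-y)^2$ has a minimizer $\fh$ in $\hh$. In the
\emph{basic setting} the only further assumption is the normalization $\nor{\fh}_\hh\le1$. The
error of a possibly randomized predictor is
\[
{\cal R}(\widehat f)=\E\,(\widehat f(x)-\fh(x))^2 ,
\]
averaged over $x$ and over the predictor's own randomness. For $\widehat f\in\hh$ this is the
excess risk ${\cal E}(\widehat f)-{\cal E}(\fh)$.

\paragraph{Nystr\"om methods.} These fit a combination of the functions $K(\cdot,\tilde x_j)$ for
$M$ centers $\tilde x_j$ taken from the sample.

\smallskip\noindent{\em Statistics}. With $M=\Ot(\sqrt n)$ they achieve ${\cal R}=O(n^{-1/2})$
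\cite{less}, which is the minimax rate \cite{caponnetto}.

\smallskip\noindent{\em Computations}. FALKON passes $O(\log n)$ times over the $n\times M$ kernel
matrix, and a prediction takes $M$ evaluations. Lower bounds on classical kernel evaluations, for
related guarantees, are given in \cite{cms,fwy}.

\paragraph{Quantum learners.} The data are classical and the labels are known. The inputs are
reached through the unitary map
\[
|i,j\rangle|b\rangle\ \mapsto\ |i,j\rangle|b\oplus K(x_i,x_j)\rangle ,
\]
and each use of it is one \emph{kernel evaluation}. A \emph{learner} consists of two algorithms.
Training makes at most $\Ttr$ evaluations and outputs a classical string. Prediction receives this
string and a new point, makes at most $\Tte$ evaluations among the $n+1$ points, and outputs a
number. Rounding errors are ignored in the upper bounds. The lower bounds hold however many bits
of each entry are returned.

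\paragraph{Quantum mean estimation.} With $m$ coherent calls, a mean can be estimated to within
$1/m$ standard deviations, rather than $1/\sqrt m$ \cite{ko}.

\smallskip\noindent{\em Computations}. Applied to $\sum_j\alpha_jK(x,\tilde x_j)$, this gives
accuracy $\tau$ at cost $\nor{\alpha}_1/\tau$, which is optimal in the access model of
\cite{gilfuster}.

\smallskip\noindent{\em Statistics}. An optimal Nystr\"om model can have
$\nor{\alpha}_1\approx n^{1/4}$, and it must be evaluated to $\tau\approx n^{-1/4}$. The cost is
again $\sqrt n$, so mean estimation alone gains nothing.

\section{Quantum FALKON}\label{s:alg}

We describe the algorithm in the basic setting, where $\la=n^{-1/2}$, $M=\Ot(\sqrt n)$ and the
centers can be thought of as uniform. The general form is in Sect.~\ref{a:alg}.

\paragraph{Preliminaries: preconditioning.} Write $K_x=K(x,\cdot)$ and
$Zf=M^{-1/2}(f(\tilde x_j))_{j\le M}$. Then $G=ZZ^*$ is the normalized kernel matrix of the
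centers. Put $f_a=Z^*a$ and $B=(G+\la I)^{-1}$. We minimize over $\beta\in\R^M$
\begin{equation}\label{e:obj}
\frac1n\sum_{i=1}^n(f_{B\beta}(x_i)-y_i)^2+\la\,\beta^\top B\beta .
\end{equation}
The matrix $B^2$ is FALKON's preconditioner $(G^2+\la G)^{-1}$ with both factors regularized. The
problem has constant condition number, and the penalty bounds the coefficients as well as the norm
in $\hh$. The expensive part of the gradient is the vector $g$ defined by
\begin{equation}\label{e:grad}
\scal{v}{g}=\frac1n\sum_{i=1}^n(f_{B\beta}(x_i)-y_i)\,f_{Bv}(x_i),\qquad v\in\R^M .
\end{equation}

\paragraph{Basic algorithm.} Jordan's method \cite{jordan} recovers all of $g$ from estimates of
\eqref{e:grad} made in superposition over $v$. At the accuracy we need, each estimate uses
$\Ot(n^{3/4})$ coherent draws of $i$. Computing the summand exactly takes $M$ evaluations, for a
total of $\Ot(n^{5/4})$.

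\paragraph{Quantum FALKON.} To do better we speed up the summand. Take about $k=n^{1/3}$ further
centers, called \emph{pivots}, and let $P$ be the orthogonal projection onto their span in $\hh$.
Then
\begin{equation}\label{e:split}
f_a(x)=\scal{a}{ZPK_x}+\scal{a}{e(x)},\qquad e(x)=Z(I-P)K_x .
\end{equation}
Once $x$ has been compared with the pivots, the first term is known, and any coordinate of $e(x)$
costs one more evaluation. The vector $e(x)$ has norm about $k^{-1/2}$. So $m$ steps of mean
estimation give the second term to within $\nor a/(m\sqrt k)$, at total cost $k+m$. The accuracy
required is $\nor a/M$, and the best choice is $k=m=M^{2/3}$.

\begin{algorithm}[t]
\caption{Quantum FALKON. The parameters are specified in Sect.~\ref{a:alg}.}\label{alg}
\small\medskip
{\sc Eval}$(a,x,m)$
\begin{enumerate}\itemsep0pt
\item Evaluate the kernel between $x$ and every pivot, and compute $ZPK_x$.
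\item For $j$ drawn with probability $a_j^2/\nor a^2$, estimate the mean of
$\nor a^2e_j(x)/a_j$ to within $1/m$ standard deviations.
\item Add $\scal{a}{ZPK_x}$ and clip the result to $[-\nor{f_a}_\hh,\nor{f_a}_\hh]$.
\end{enumerate}
{\sc Train}
\begin{enumerate}\itemsep0pt
\item Select the centers and pivots, and store their joint kernel matrix. Set $\beta=0$.
\item Repeat $\lceil\log^2n\rceil$ times: find $\widetilde g\approx g$ by Jordan's method,
estimating \eqref{e:grad} with {\sc Eval} at $m=k,2k,4k,\dots$; then set
$\beta\leftarrow{\rm proj}_{\cal B}\big(\beta-\frac14(\widetilde g+\la B\beta)\big)$.
\item Return $a=B\beta$ with the stored data.
\end{enumerate}
{\sc Predict}$(x)$: return {\sc Eval}$(a,x,k)$.\medskip
\end{algorithm}

\smallskip\noindent{\em Computations}. Alg.~\ref{alg} makes $\Ot(n^{3/4}\cdot n^{1/3})$ kernel
evaluations. Its other operations are polynomially many, but we do not claim the same exponent for
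them. If arithmetic is the concern, the basic algorithm is preferable. Given coherent random
access to the data, it uses $\Ot(n^{5/4})$ arithmetic operations, provided the $M\times M$ systems
are solved by fast matrix multiplication.

\section{Theoretical Analysis}\label{s:theory}

We first give the upper and lower bounds in the basic setting, and then extend both to fast rates.
The proofs are completed in Sect.~\ref{a:proofs}.

\subsection{Main Result}

\begin{theorem}\label{t:up}
In the basic setting, for $n$ large enough, Quantum FALKON has $\Ttr=\Ot(n^{13/12})$ and
$\Tte=\Ot(n^{1/3})$. With probability at least $0.9$, both the trained function $f_a\in\hh$ and
the predictor {\sc Predict} have error ${\cal R}=O(n^{-1/2})$.
\end{theorem}

The two exponents come from balancing the steps of one particular algorithm. The next result shows
that they belong to the problem.

\begin{theorem}\label{t:low}
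Fix $c_0>0$. Suppose that a quantum learner achieves ${\cal R}\le c_0n^{-1/2}$ with probability at
least $2/3$ on every problem in the basic setting. Then
\[
\Tte=\Omega\big(n^{1/3}/\log^6n\big),\qquad
\Ttr+\sqrt n\,\Tte=\Omega\big(n^{13/12}/\log^8n\big).
\]
\end{theorem}

The second bound must involve $\Tte$, because a learner could postpone all its work until
prediction. That term is negligible whenever predicting costs no more than it does for FALKON. The
first bound holds after unlimited training. In particular, a number of evaluations nearly linear
in $n$ is out of reach even for quantum computers. Table~\ref{tab} summarizes the picture.

\begin{table}[t]\centering
\begin{tabular}{lcc}\toprule
 & training & one prediction\\\midrule
Kernel ridge regression & $n^2$ & $n$\\
FALKON \cite{falkon} & $n^{3/2}$ & $n^{1/2}$\\
Classical lower bound (Prop.~\ref{p:classical}) & $n^{3/2}$ & $n^{1/2}$\\
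Basic quantum algorithm (Sect.~\ref{s:alg}) & $n^{5/4}$ & $n^{1/2}$\\
{\bf Quantum FALKON} (Thm.~\ref{t:up}) & $\boldsymbol{n^{13/12}}$ & $\boldsymbol{n^{1/3}}$\\
{\bf Quantum lower bound} (Thm.~\ref{t:low}) & $\boldsymbol{n^{13/12}}$ & $\boldsymbol{n^{1/3}}$\\
\bottomrule\end{tabular}
\caption{Kernel evaluations for error $O(n^{-1/2})$, without logarithms. The training lower bounds
are for learners that predict with $\Ot(\sqrt n)$ evaluations.}\label{tab}
\end{table}

The hard kernel is the sum of two linear kernels on Gaussian inputs. One has dimension $\sqrt n$
and carries the signal. The other has dimension $n^{1/3}$ and only masks it. We scale the signal by
a complex number $t$. Near $t=0$ the probability of learning it is exponentially small. We show
that after few evaluations this probability is a sum of entire functions of $t$ that grow too
slowly to become large at $t=1$. The difficulty is that every point can act both as an example and
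as a center, so the rows of the kernel matrix cannot be analyzed independently.

\subsection{Fast learning rates}

Let $C=\E\,K_x\otimes K_x$ and ${\cal N}(\mu)=\tr C(C+\mu I)^{-1}$. For $r\in[1/2,1]$ and
$\gamma\in(0,1]$ put
\[
\la=n^{-\frac1{2r+\gamma}},\qquad d=\la^{-\gamma},\qquad k=d^{\frac2{2+\gamma}},\qquad
\eps=\la^{2r}=d/n .
\]
The class ${\cal P}_n(r,\gamma)$ consists of the problems $(K,\rho)$ that satisfy the \emph{source
condition} $\fh=C^{r-1/2}f_0$ with $\nor{f_0}_\hh\le1$, and the \emph{capacity condition}
${\cal N}(\mu)\le\mu^{-\gamma}$ for $\mu\ge\la$. Neither the analysis of FALKON nor ours uses
smaller $\mu$. The basic setting is ${\cal P}_n(1/2,1)$. On ${\cal P}_n(r,\gamma)$ the optimal
error is of order $\eps$, and FALKON with leverage scores has $\Ttr=\Ot(nd)$ and $\Tte=\Ot(d)$.

\begin{theorem}\label{t:upfast}
On ${\cal P}_n(r,\gamma)$, for $n$ large enough, Quantum FALKON has $\Ttr=\Ot(k\sqrt{nd})$ and
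$\Tte=\Ot(k)$. With probability at least $0.9$, both $f_a$ and {\sc Predict} have error
${\cal R}=O(\eps)$.
\end{theorem}

\begin{theorem}\label{t:lowfast}
Fix $c_0>0$. Suppose that a quantum learner achieves ${\cal R}\le c_0\eps$ with probability at
least $2/3$ on every problem in ${\cal P}_n(r,\gamma)$. Then
\[
\Tte=\Omega\big(k/\log^6n\big),\qquad \Ttr+d\,\Tte=\Omega\big(k\sqrt{nd}/\log^8n\big).
\]
\end{theorem}

Thms.~\ref{t:up} and~\ref{t:low} are the case $r=1/2$, $\gamma=1$. For $r=1/2$ the training
exponent is below one exactly when $\gamma<2/3$. To confirm that the gain is quantum, we also
record the classical bound. Its proof adapts the block construction of \cite{cms,fwy}.

\begin{proposition}\label{p:classical}
If the learner in Thm.~\ref{t:lowfast} is classical, then $\Tte=\Omega(d)$ and
$\Ttr+d\,\Tte=\Omega(nd)$.
\end{proposition}

\newpage\appendix
\noindent{\Large Supplementary Materials}

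\medskip\noindent Sect.~\ref{a:alg} specifies the algorithm and the results quoted from the
literature. Sect.~\ref{a:def} defines the hard problem. Sects.~\ref{a:prob} and~\ref{a:an} contain
the probabilistic and the analytic estimates, Sect.~\ref{a:proofs} proves the theorems, and
Sect.~\ref{a:comp} discusses earlier work.

Throughout, $n$ is large and $\ell=\lceil\log^2n\rceil$, so $e^{-c\ell}$ is smaller than any power
of $1/n$. The letter $c$ denotes positive constants that may change from line to line. Constants
depend only on $r,\gamma,c_0$. We write $A+\mu$ for $A+\mu I$.

\section{Quantum FALKON: General Algorithm}\label{a:alg}

\begin{definition}
Given centers $\tilde x_j$ with weights $\omega_j>0$, let $Zf=(\sqrt{\omega_j}f(\tilde x_j))_j$ and
$\widehat C=Z^*Z$. They form a \emph{$\mu$-dictionary} if
$\frac12(C+\mu)\preceq\widehat C+\mu\preceq2(C+\mu)$.
\end{definition}

The centers of Alg.~\ref{alg} are a $\la$-dictionary, and $Z,G,B,f_a$ refer to it. The pivots are a
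$\mu$-dictionary with $k^{-1/\gamma}\le\mu<2k^{-1/\gamma}$. Both are given by Lemma~\ref{l:dict},
and the algorithm stops if a size bound in that lemma is exceeded. The $o(n)$ examples used for
this are set aside, and we continue to write $n$ for the number left. The projection is Euclidean,
onto ${\cal B}=\{\beta:\beta^\top B\beta\le c_1^2\}$, with $c_1$ from Lemma~\ref{l:stat}. Note that
\begin{equation}\label{e:norms}
\beta^\top B\beta=\nor{f_{B\beta}}_\hh^2+\la\nor{B\beta}^2 .
\end{equation}
The gradient estimate is detailed in Sect.~\ref{a:up}. We use the following known results. A call
to a circuit includes its inverse and controlled versions, and failure probabilities have been
reduced by repetition.

\begin{fact}[Mean estimation \cite{ko}]\label{f:mean}
If a quantum circuit outputs a real random variable $Y$, then $O(m\ell)$ calls give $\E Y$ to
within $\sqrt{\operatorname{Var}Y}/m$, except with probability $e^{-\ell}$. The variance need not
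be known.
\end{fact}

\begin{fact}[Jordan's method \cite{jordan,gaw}]\label{f:jordan}
Let $g\in\R^M$, $M\le n$, have a known bound on its norm. Suppose that a circuit, given any
$v\in[0,1]^M$, outputs $\scal vg$ to within $\tau$, except with probability $10^{-6}$. Then
$O(\ell)$ calls give $\widetilde g$ with $\nor{\widetilde g-g}_\infty=O(\tau)$, except with
probability $e^{-\ell}$.
\end{fact}

\begin{fact}[Search \cite{bbht}]\label{f:grover}
If at most $M$ of $m$ items are marked, $O(\ell\sqrt{mM})$ calls to the marking circuit find them
all, except with probability $e^{-\ell}$.
\end{fact}

\begin{fact}[Concentration \cite{minsker,lm}]\label{f:conc}
(a) Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable Hilbert space, with $\nor\xi^2\le b$, $b\ge1$
and $\E\,\xi\otimes\xi\preceq I$. The average of the $\xi_i\otimes\xi_i$ is within $1/2$ of its
mean in operator norm, except with probability $O(be^{-cm/b})$.
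(b) If $g$ is standard Gaussian and $A\succeq0$, then
$\Pr(g^\top Ag\le\tr A-t)\le\exp(-t^2/(4\nor A_F^2))$.
\end{fact}

\section{Definitions and Notation}\label{a:def}

\paragraph{Parameters of the lower bound.} For an integer $d$, let
$k=\lfloor d^{2/(2+\gamma)}\rfloor$ and
\[
\la_1=\tfrac12(4k)^{-1/\gamma},\qquad \la_2=\tfrac12(4d)^{-1/\gamma},\qquad
\delta=\tfrac13(\la_2/2)^r .
\]
Take the largest $d$ with $\delta^2\ge10^4c_0\eps$. In the quantum lower bound, $d$ and $k$ denote
these integers, which are within constant factors of their values in Sect.~\ref{s:theory}. Put
\[
N=n+4d,\quad \kappa=\lfloor k/\ell^2\rfloor,\quad \vartheta=\la_2/\la_1,\quad
\Delta=\frac{\kappa}{96\,\delta},\quad T=\Big\lfloor\frac{\kappa d}{\delta\ell^2}\Big\rfloor .
\]
Then $\vartheta\le k^{-1/2}$, $\delta\le d^{-1/2}$, $\delta^2\asymp\eps$ and
$T\asymp k\sqrt{nd}/\ell^4$.

\paragraph{The hard problem.} Let $\theta\in\R^d$ with $\nor\theta\le2\delta$. Draw a uniform sign
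$y$. The input $x$ consists of a \emph{mask} $m\sim N(0,I_k)$, a vector $v\sim N(y\theta,I_d)$ and
a uniform tag in $[N^3]$, drawn independently. Let
\[
K_0(x,x')=\la_1\scal m{m'}+\la_2\scal v{v'} .
\]
The distribution $\rho_\theta$ is this law conditioned on
$|K_0(x,x)-\la_1k-\la_2d|\le\la_1\ell\sqrt k$. With $\bar K=\la_1k+\la_2d+\la_1\ell\sqrt k\le1$,
the kernel is
\[
K(x,x')=K_0(x,x')+\sqrt{(\bar K-K_0(x,x))(\bar K-K_0(x',x'))}\ \one[\text{the tags agree}].
\]
The second term serves only to make the diagonal constant. In the \emph{ideal experiment} there is
no conditioning, the diagonal entries are $\bar K$ and the other entries are those of $K_0$. By
chi-square tails the conditioning removes probability at most $e^{-c\ell}$. So for $N$ points the
two experiments are $o(1)$ apart in total variation.

\paragraph{Local polynomials.} Let $e$ range over the edges of the complete graph on $[N]$. A
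\emph{local polynomial} is a finite sum
\[
h(X,\zz)=\sum_\alpha h_\alpha(X)\prod_ez_e^{\alpha_e},\qquad X_e\in\R,\quad z_e\in\mathbb C,
\]
in which each $h_\alpha$ is bounded, measurable, and depends only on the $X_e$ with $\alpha_e>0$.
The degree of a monomial \emph{at} the vertex $j$ is $\sum_{e\ni j}\alpha_e$. Given radii
$\varrho_e\ge1$, the norm of $h$ is the supremum of $|h|$ over all $X$ and all
$|z_e|\le\varrho_e$. For unit radii we write $\nor h$.

\paragraph{Degenerate sets.} Fix $S\subseteq[N]$ and masks $m_1,\dots,m_N$. A set $A\subseteq[N]$
with $|A|\le\kappa$ is \emph{degenerate} if some unit vector $\xi$ supported on $A\setminus S$,
called a witness, satisfies
\[
\operatorname{dist}\Big(\sum_j\xi_jm_j,\ \operatorname{span}\{m_j:j\in A\cap S\}\Big)^2<k/4 .
\]
A \emph{chain} of length $\nu$ is a sequence of degenerate sets $A_1,\dots,A_\nu$ with witnesses
$\xi_1,\dots,\xi_\nu$ such that $\sum_{t'<t}\sum_{j\in A_t}\xi_{t',j}^2<1$ for every $t$. Its
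\emph{weights} $w_j=\sum_t\xi_{t,j}^2$ vanish on $S$ and sum to $\nu$. Each weight is at most $2$,
so $\nu\le2N$. Hence a chain of subsets of $D$ can always be extended to one that is \emph{maximal
in $D$}, meaning that no $A\subseteq D$ with $\sum_{j\in A}w_j<1$ is degenerate. Let $\nu^*$ be the
largest length of a chain in $[N]$.

\paragraph{Complex Gaussians.} For $z\in\mathbb C$ let $\phi_z(u)=(2\pi)^{-1/2}e^{-(u-z)^2/2}$. Its
integral over $\R$ is one, and $|\phi_{x+\ii H}|=e^{H^2/2}\phi_x$ for real $x,H$.

\section{Probabilistic Estimates}\label{a:prob}

\subsection{Estimates for the algorithm}

The first lemma is the doubling scheme of \cite{bless}, run with quantum search.

\begin{lemma}\label{l:dict}
With probability $1-o(1)$, one obtains a $\mu$-dictionary of size at most $16\ell\mu^{-\gamma}$ for
every $\mu=2^j\la$, $j\ge0$, from $O(\ell/\la)=o(n)$ examples and $\Ot(\la^{-1/2}d^{3/2})$ kernel
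evaluations.
\end{lemma}
\begin{proof}
For $\mu\ge1$ the empty dictionary works. Given a $2\mu$-dictionary $Z'$, put
\[
p(x)=2\mu\scal{K_x}{(\widehat C'+2\mu)^{-1}K_x}
=K(x,x)-\scal{Z'K_x}{(Z'Z'^*+2\mu)^{-1}Z'K_x}\le1 .
\]
Take $m=\lceil\ell/\mu\rceil$ fresh points. Keep each with probability $p(x)$, and give it weight
$1/(mp(x))$. Let $\xi=(C+\mu)^{-1/2}K_x/\sqrt{p(x)}$ if $x$ is kept, and $\xi=0$ otherwise. Then
$\E\,\xi\otimes\xi=C(C+\mu)^{-1}$. Also $\nor\xi^2\le2/\mu$, because
$\widehat C'+2\mu\preceq4(C+\mu)$. By Fact~\ref{f:conc}(a) the kept points form a $\mu$-dictionary.
Since $\E p(x)\le4\mu\,{\cal N}(2\mu)$, their expected number is at most $8\ell\mu^{-\gamma}$, and
Chernoff's bound gives the size. Both failure probabilities are at most $e^{-c\ell}$. Draw the
uniform variables that decide which points are kept in advance. Fact~\ref{f:grover} then finds
these points with $\Ot(\sqrt{d/\la})$ computations of $p$, each costing $\Ot(d)$ evaluations.
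\end{proof}

Let $\widehat\beta$ minimize \eqref{e:obj}, let
$\widehat C_n=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$, and let $W=BZ\widehat C_nZ^*B+\la B$. Then
$g+\la B\beta=W(\beta-\widehat\beta)$.

\begin{lemma}\label{l:stat}
There is a constant $c_1$ such that the following holds with probability at least $0.95$, given the
dictionary. We have $\frac3{16}I\preceq W\preceq4I$ and $\widehat\beta\in{\cal B}$. Every $\beta$
with $\nor{\beta-\widehat\beta}=O(\sqrt\eps)$ satisfies ${\cal R}(f_{B\beta})=O(\eps)$ and
$\nor{B\beta}=O(\sqrt\eps/\la)$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:conc}(a), $\frac12(C+\la)\preceq\widehat C_n+\la\preceq2(C+\la)$ with probability
$1-o(1)$. Then $B^{-1}WB^{-1}=Z(\widehat C_n+\la)Z^*+\la^2$ is within a factor $4$ of
$G^2+\la G+\la^2$. The latter lies between $\frac34B^{-2}$ and $B^{-2}$, which bounds $W$.

Pass to the variable $w=B^{1/2}\beta$. Then \eqref{e:obj} is ridge regression with features
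$\varphi(x)=B^{1/2}ZK_x$, of norm at most one. Let $\iota:\hh\to L^2(\rho_X)$ be the inclusion, and
put $A=\iota Z^*B^{1/2}$, $L=\iota\iota^*$, $L_M=AA^*$ and $\Gamma=A^*A+\la$. We have
\[
0\preceq L-L_M=\la\,\iota(\widehat C+\la)^{-1}\iota^*\preceq2\la .
\]
The source condition gives $\iota\fh=L^r\psi$ with $\nor\psi\le1$. So
$\eta=(L_M+\la)^{-1}\iota\fh$ satisfies
$\nor\eta\le3\nor{(L+\la)^{-1}L^r}\le3\la^{r-1}$. The population ridge solution is $w^*=A^*\eta$,
and
\[
\nor{Aw^*-\iota\fh}=\la\nor\eta\le3\sqrt\eps,\qquad
\nor{w^*}\le\nor{(L_M+\la)^{-1/2}L^r}\le\sqrt3 .
\]
Moreover $\nor{B^{1/2}w^*}\le\sqrt2\nor\eta$, since $BZCZ^*B\preceq2B(G^2+\la G)B\preceq2I$.

The empirical version $\widehat\Gamma$ of $\Gamma$ satisfies $\widehat\Gamma\succeq\Gamma/2$,
because $\widehat C_n\succeq(C-\la)/2$ and $B^{1/2}GB^{1/2}\preceq I$. Also
$\widehat w-w^*=\widehat\Gamma^{-1}\zeta$, where
$\zeta=\frac1n\sum_i(y_i-\scal{w^*}{\varphi(x_i)})\varphi(x_i)-\la w^*$ has mean zero. Therefore
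\[
\nor{\Gamma^{1/2}(\widehat w-w^*)}^2\le4\nor{\Gamma^{-1/2}\zeta}^2,\qquad
\E\nor{\Gamma^{-1/2}\zeta}^2\le\frac{(1+\sqrt3)^2{\cal N}(\la)}n\le8\eps .
\]
By Markov's inequality, $\nor{\Gamma^{1/2}(\widehat w-w^*)}=O(\sqrt\eps)$ with the stated
probability. As $\eps\le\la$, this gives $\nor{\widehat w}\le c_1$. Since
$W=B^{1/2}\widehat\Gamma B^{1/2}$, any $\beta$ as in the statement also has
$\nor{\Gamma^{1/2}(w-w^*)}=O(\sqrt\eps)$. The last two claims follow from $A^*A\preceq\Gamma$ and
$B\preceq\Gamma/\la^2$.
\end{proof}

\subsection{Estimates for the hard problem}

\begin{lemma}\label{l:member}
The pair $(K,\rho_\theta)$ lies in ${\cal P}_n(r,\gamma)$, and $\fh$ is within $O(\delta^3)$ of
$\scal\theta v$ in $L^2(\rho_X)$.
\end{lemma}
\begin{proof}
The marginal is symmetric under $(m,v)\mapsto-(m,v)$. The linear features are odd and the tag
features are even, so $C$ splits into two blocks. The linear block is within a factor $2$ of
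$\operatorname{diag}(\la_1I_k,\la_2I_d)$. It contributes at most
$k(2\la_1/\mu)^\gamma+d(2\la_2/\mu)^\gamma=\mu^{-\gamma}/2$ to ${\cal N}(\mu)$. The other block has
trace at most $2\la_1\ell\sqrt k=O(\la k\ell)=o(\la^{1-\gamma})$. It contributes at most
$\mu^{-\gamma}/2$ when $\mu\ge\la$.

The regression function $\tanh\scal\theta v$ is odd and is within $O(\delta^3)$ of
$\scal\theta v$. So its projection $\fh$ is linear, is also within $O(\delta^3)$ of
$\scal\theta v$, and has $L^2$ norm at most $3\delta$. Hence
$\nor{C^{1/2-r}\fh}_\hh\le3\delta(\la_2/2)^{-r}=1$.
\end{proof}

\begin{lemma}\label{l:chain}
For every $S$ and independent standard Gaussian masks, $\E\,e^{2\kappa\ell\nu^*}\le2$.
\end{lemma}
\begin{proof}
The event $\max_j\nor{m_j}>N^2$ has probability at most $e^{-N^3}$. It contributes $o(1)$, because
$2\kappa\ell\nu^*\le4N^2$. Outside this event, take a chain of length $\nu$ and round its witnesses
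towards zero, to multiples of $N^{-4}$. Let $P_t$ project onto the orthogonal complement of
$\{m_j:j\in A_t\cap S\}$. The rounded vectors satisfy
\[
\nor{\xi_t}^2\in[0.9,1],\qquad \sum_{t'<t}\scal{\xi_{t'}}{\xi_t}^2\le1,\qquad
Q:=\sum_t\Big\lVert P_t\sum_j\xi_{t,j}m_j\Big\rVert^2\le\nu k/3 .
\]
There are $N^{O(\kappa\nu)}$ choices of sets and rounded vectors. Fix one that satisfies the first
two conditions, and condition on the masks in $S$. Then $Q$ is a Gaussian quadratic form with
matrix $\sum_t\xi_t\xi_t^\top\otimes P_t$. Its trace is at least $0.9\nu(k-\kappa)\ge2\nu k/3$, and
its squared Frobenius norm is at most $k\sum_{t,t'}\scal{\xi_t}{\xi_{t'}}^2\le3\nu k$. By
Fact~\ref{f:conc}(b), $\Pr(Q\le\nu k/3)\le e^{-\nu k/108}$. Since $\kappa\ell\le k/\ell$,
\[
\E\,e^{2\kappa\ell\nu^*}\le1+o(1)+\sum_{\nu\ge1}e^{\nu(2\kappa\ell+O(\kappa\log N)-k/108)}\le2 .
\qedhere
\]
\end{proof}

Given real numbers $u_j$ that vanish on $S$, say that $b\in\R^k$ \emph{interpolates on $A$} if
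$\scal b{m_j}=u_j$ for all $j\in A$.

\begin{lemma}\label{l:interp}
Let $A=A_1\cup A_2$ be a disjoint union with $|A|\le\kappa$, and let $A_1$ be nondegenerate. Some
$b_1$ with $\nor{b_1}\le2\nor{u_{A_1}}/\sqrt k$ interpolates on $A_1$. If the masks of $A_2$ are
fresh standard Gaussians then, except with probability $e^{-ck}$, some $b$ with
$\nor b\le12\nor{u_A}/\sqrt k$ interpolates on $A$.
\end{lemma}
\begin{proof}
Project the masks of $A_1\setminus S$ orthogonally to those of $A_1\cap S$. Their Gram matrix is
$\succeq\frac k4I$, so $b_1$ can be found in their span. Next project the masks of $A_2$
orthogonally to those of $A_1$. By the usual bounds on Gaussian singular values, except with
probability $e^{-ck}$ the projected Gram matrix is $\succeq\frac k4I$ and the unprojected one is
$\preceq4kI$. Then a vector $b_2$ in the span of the projected masks fits the residuals
$u_j-\scal{b_1}{m_j}$ on $A_2$, with
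$\nor{b_2}\le2k^{-1/2}(\nor{u_{A_2}}+2\sqrt k\nor{b_1})$. Take $b=b_1+b_2$.
\end{proof}

\section{Analytic results}\label{a:an}

\subsection{Analytic results (I): Local polynomials and shifts}

\begin{lemma}\label{l:poly}
Let a quantum algorithm make $t$ queries to a matrix with fixed diagonal, whose entry at the edge
$e$ is a function of $X_e$. For each set ${\cal O}$ of outputs there is a local polynomial
$h^{\cal O}$ of total degree at most $2t$, additive in ${\cal O}$, such that
$\nor{h^{\cal O}}\le1$ and $h^{\cal O}(X,\one)=\Pr(\text{output}\in{\cal O})$.
\end{lemma}
\begin{proof}
Multiply the oracle by $z_e$ on the subspace where the edge $e$ is queried. For $|z_e|\le1$ this is
a contraction. The final state $\psi(\zz)$ is a polynomial of degree at most $t$, and each of its
coefficients involves only the entries in its monomial. Take
$h^{\cal O}=\langle\psi(\bar\zz)|\Pi_{\cal O}|\psi(\zz)\rangle$, where $\Pi_{\cal O}$ projects onto
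the outputs in ${\cal O}$.
\end{proof}

\begin{lemma}\label{l:ops}
For any radii, the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] Given integers $p_e$ and $p$, keeping only the monomials with $\sum_ep_e\alpha_e=p$ does
not increase the norm. Neither does extracting the coefficient of a monomial in some of the
variables.
\item[(b)] If $h$ has total degree at most $q$ in a set of variables, multiplying their radii by
factors at most $e^\eta$, $\eta\ge0$, multiplies the norm by at most $e^{q\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both operations in (a) are averages over rotations of the variables. For (b), scale all the
variables in the set by one complex number. Then use that a polynomial of degree $q$, bounded by
one on the unit disc, is bounded by $e^{q\eta}$ on the disc of radius $e^\eta$.
\end{proof}

The next lemma says that a few entries of a row cannot tell a shift of the signal from a small
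shift of the mask.

\begin{lemma}\label{l:shift}
Fix $(m_j,u_j)_{j\in A}$. Let $m\sim N(0,I_k)$ and let $u$ be an independent real variable. For
real $z$, let $Q_z$ be the law of $(\scal m{m_j}+\vartheta(u+z)u_j)_{j\in A}$. In each of the
following cases, $Q_z$ extends to an entire function with values in the complex measures, normed by
total variation.
\begin{enumerate}\itemsep0pt
\item[(a)] If $b$ interpolates on $A$, then $\nor{Q_z}\le\exp(\vartheta^2\nor b^2(\im z)^2/2)$.
\item[(b)] If $u$ has density $\phi_{x_0}$, then $Q_z$ is obtained by giving $u+z$ the density
$\phi_{x_0+z}$, and $\nor{Q_z}\le\exp((\im z)^2/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), adding $z$ to $u$ has the same effect as adding $z\vartheta b$ to $m$. So in both cases
$Q_z$ is the image of a shifted Gaussian under a map that does not depend on $z$. Let the shift in
the Gaussian density be complex. When both cases apply, the two extensions agree on $\R$, hence
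everywhere.
\end{proof}

\subsection{Analytic results (II): The growth bound}

This is the core of the lower bound. Taking absolute values in the integral below would cost
$e^{O(N\delta^2)}=e^{O(d)}$, which is just too much. We gain a factor $\ell$ in the exponent.

\begin{proposition}\label{p:growth}
Let $S\subseteq D_0\subseteq[N]$. Let $h$ be a local polynomial of total degree at most $2T$, with
degree at most $\Delta$ at every vertex outside $S$. Put
$X_{ij}=\scal{m_i}{m_j}+\vartheta u_iu_j$, with independent standard Gaussian masks. For $j\in D_0$
let $u_j$ be fixed real numbers, vanishing on $S$. Integrate each other $u_i$ against $\phi_{z_0}$,
where $|z_0|\le6\delta$. Then
\[
|\E\,h(X,\one)|\ \le\ 4\,e^{48d/\ell}\,\nor h\prod_{j\in D_0}e^{(u_j^2-\ell)_+/16}.
\]
\end{proposition}

\begin{proof}
Write $z_0=x_0+\ii s$. The case $s=0$ is trivial, and by conjugation we may take $s>0$. Put
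$\eta=s/\kappa$, so that $\eta\Delta\le1/16$. We will make the variables $u_i$ real one at a time,
and pay for this by enlarging the radii.

\medskip\noindent{\em Step 0: the induction.} A \emph{state} $\Sigma$ consists of a set
$D\supseteq D_0$ of \emph{fixed} vertices, real values $(m_j,u_j)_{j\in D}$ with $u_j=0$ on $S$,
and a chain maximal in $D$, with length $\nu$ and weights $w$. The other $f$ vertices are
\emph{free}, and $\E_\Sigma$ integrates over their masks and their $u_i$. Define the price of a
vertex by
\[
\pi_j=\ell\quad(j\text{ free}),\qquad
\pi_j=\ell+\min(u_j^2,\kappa\ell)+\kappa\ell w_j\quad(j\text{ fixed}).
\]
Let $\nor\cdot_\Sigma$ be the norm with radius $e^{4\ell\eta}$ between two free vertices, radius
$e^{(\pi_j+2)\eta}$ between a free vertex and a fixed vertex $j$, and radius $1$ between fixed
vertices. Let $\Psi_D=\E[e^{2\kappa\ell\nu^*}\mid m_D]^{1/2}$. We claim that every local polynomial
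with degree at most $\Delta$ at each vertex outside $S$ satisfies
\begin{equation}\label{e:claim}
|\E_\Sigma h(X,\one)|\le(1+1/N)^f\,e^{-\kappa\ell\nu}\,\Psi_D\,\nor h_\Sigma .
\end{equation}

The claim implies the proposition. Indeed, for $D=D_0$, Lemma~\ref{l:ops}(b) applied to all edges
and then at each fixed vertex outside $S$ gives
\[
\nor h_\Sigma\le e^{8T\ell\eta}\,e^{\kappa\ell\nu}\,\nor h\prod_{j\in D_0}e^{(u_j^2-\ell)_+/16}.
\]
Here $8T\ell\eta\le48d/\ell$, and $\E\Psi_{D_0}\le\sqrt2$ by Lemma~\ref{l:chain}.

We prove \eqref{e:claim} by induction on $f$. For $f=0$ it holds because $\nu\le\nu^*$. Let $i$ be
a free vertex, and let $U$ be the right side of \eqref{e:claim} with $f-1$ in place of $f$. It is
enough to bound the left side by $(1+e^{-c\ell})U$.

Below we pass to states $\Sigma'$ by fixing more vertices and extending the chain. Two observations
will be used each time.
\begin{enumerate}\itemsep0pt
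\item[(i)] The new weights multiply the radii at $j\notin S$ by
$e^{\eta\kappa\ell(w_j'-w_j)}$. By Lemma~\ref{l:ops}(b) this costs at most
$e^{\kappa\ell(\nu'-\nu)}$, which turns the factor $e^{-\kappa\ell\nu'}$ in \eqref{e:claim} back
into $e^{-\kappa\ell\nu}$.
\item[(ii)] If the new masks are standard Gaussian, then $\E[\Psi_{D'}^2\mid m_D]=\Psi_D^2$.
\end{enumerate}

\medskip\noindent{\em Step 1: a contour identity.} Let $\chi(x)=\min(2x^2,\kappa\ell)$. Let
$\Theta$ be analytic in the upper half-plane, with real part the Poisson extension of $\chi$. It is
continuous up to $\R$, since $\chi-\kappa\ell$ is Lipschitz with compact support. We have
\[
\re\Theta(x+\ii H)\ge\chi(x)/2,\qquad
\re\Theta(\ii s)\le\frac s\pi\int\frac{\chi(x)}{x^2}\,dx\le2s\sqrt{\kappa\ell}\le\frac12 .
\]
The first bound holds because half of the Poisson mass lies beyond $x$, where $\chi\ge\chi(x)$. The
last one uses $s\le6d^{-1/2}$ and $\kappa\ell\le d/\ell$. For $j\ne i$ put $p_j=\lceil\pi_j\rceil$
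and
\[
\omega_j(z)=\exp\Big(\ii(z-\ii s)\,p_j/\kappa-2\eta\big(\Theta(z)-\Theta(\ii s)\big)\Big).
\]
Then $\omega_j(\ii s)=1$, and for $H\ge0$
\begin{equation}\label{e:omega}
|\omega_j(x+\ii H)|\le e^{-Hp_j/\kappa}\,e^{\eta(p_j+1-\chi(x))}.
\end{equation}

For a local polynomial $h^\circ$, define $\Phi[h^\circ](z)$ as $\E_\Sigma h^\circ(X,\one)$ with two
changes: $u_i$ has density $\phi_{x_0+z}$, and $z_{ij}=\omega_j(z)$ for all $j$. We must bound
$\Phi[h](\ii s)$. The function $\Phi[h^\circ]$ is bounded and continuous on each strip
$0\le\im z\le H$, and analytic inside it. Let ${\cal K}(z)=s/(\pi(z^2+s^2))$. For $H\ge1$ the
residue theorem gives
\begin{equation}\label{e:contour}
{\rm Err}[h^\circ]:=\Phi[h^\circ](\ii s)-\int_\R\Phi[h^\circ]\,{\cal K}
=-\int_{\R+\ii H}\Phi[h^\circ]\,{\cal K}.
\end{equation}
On $\R$, the function ${\cal K}$ is a probability density. On $\R+\ii H$, its absolute integral is
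at most $4s/(3H)\le1$.

The \emph{cost} of a monomial is the integer $p=\sum_j\alpha_{ij}p_j$. For monomials of cost zero,
$\Phi$ is constant and ${\rm Err}=0$. We bound in turn the integral over $\R$, the error of the
monomials with $p\ge\kappa\ell$, and the error of those with $0<p<\kappa\ell$.

\medskip\noindent{\em Step 2: the real line.} Let $z=x$ be real, so $u_i=g+x$ with $g\sim N(x_0,1)$.
Condition on $(m_i,g)$ and fix $i$, which gives a state $\Sigma'$. Let $h'$ be $h$ with each
$z_{ij}$ replaced by $\omega_j(x)z_{ij}$. To compare $\nor{h'}_{\Sigma'}$ with $\nor h_\Sigma$,
multiply the radii of $\Sigma'$ by \eqref{e:omega}. On an edge from $i$ to a fixed $j$ the product
is at most $e^{\eta(p_j+1)}$, which is within the old radius. On an edge from $i$ to a free vertex,
its logarithm divided by $\eta$ is at most
\[
\big(\ell+\min(u_i^2,\kappa\ell)+\kappa\ell w_i'+2\big)+\big(\ell+1-\chi(x)\big)
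\le4\ell+(2g^2-\ell)_++\kappa\ell w_i' ,
\]
because $\min(u_i^2,\kappa\ell)\le2g^2+\chi(x)$. This cancellation of $\chi(x)$ is the purpose of
$\Theta$. All other radii change only through the weights. The induction hypothesis,
Lemma~\ref{l:ops}(b) at $i$, and (i), (ii) now give
\begin{equation}\label{e:real}
|\Phi[h](x)|\le U\,\E\,e^{(2g^2-\ell)_+/16}\le(1+2e^{-\ell/16})\,U .
\end{equation}

\medskip\noindent{\em Step 3: expensive monomials.} Let $h^{(p)}$ be the part of $h$ of cost $p$.
By Lemma~\ref{l:ops}(a), $\nor{h^{(p)}}_\Sigma\le\nor h_\Sigma$. Take $H=1$ in \eqref{e:contour}.
The density of $u_i$ has modulus $e^{1/2}\phi_{x_0+x}$. The factors $e^{-p_j/\kappa}$ in
\eqref{e:omega} come out of $h^{(p)}$ as the single scalar $e^{-p/\kappa}$. What remains of each
$\omega_j$ obeys the bound used in Step~2. So that step applies unchanged, and
\[
\sum_{p\ge\kappa\ell}|{\rm Err}[h^{(p)}]|\le\sum_{p\ge\kappa\ell}2e^{-p/\kappa}\,U
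\le2(\kappa+1)e^{-\ell}\,U .
\]

\medskip\noindent{\em Step 4: cheap monomials.} Fix exponents $\beta=(\alpha_{ij})_j$ of cost
$0<p<\kappa\ell$. Let $A$ be their support and $q=\sum_j\beta_j$, so $|A|\le q\le p/\ell<\kappa$.
The corresponding part of $h$ is $h^{[\beta]}\prod_jz_{ij}^{\beta_j}$. Here
$\nor{h^{[\beta]}}_\Sigma\le\nor h_\Sigma$, and $h^{[\beta]}$ depends on row $i$ only through
$(X_{ij})_{j\in A}$. Given $(m_j,u_j)_{j\in A}$, the error \eqref{e:contour} of this part
integrates these entries against the complex measure
\[
R=Q_{\ii s}-\int_\R\prod_j\omega_j(x)^{\beta_j}\,Q_x\,{\cal K}(x)\,dx ,
\]
with $Q_z$ from Lemma~\ref{l:shift}(b). Moving the contour and using \eqref{e:omega},
\begin{equation}\label{e:R}
\nor R\le e^{-Hp/\kappa+2\eta p}\sup_{\im z=H}\nor{Q_z}\qquad\text{for every }H\ge1 .
\end{equation}
With $H=1$ this gives $\nor R\le2$ in all cases.

Let $A_1$ and $A_2$ be the fixed and the free vertices of $A$. Replace the complex densities on
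$A_2$ by their moduli. This costs a factor at most $e^{qs^2/2}$, and makes these $u_j$ independent
$N(x_0,1)$ variables. From $p<\kappa\ell$ we get $\nor{u_{A_1}}^2\le p$ and
$\sum_{j\in A_1}w_j<1$. The chain is maximal, so $A_1$ is nondegenerate. Also
$\nor{u_{A_2}}^2\le q\ell\le p$, except with probability $e^{-cq\ell}$. Now apply
Lemma~\ref{l:interp} and recall that $q\ell\le k$. Except with probability $e^{-cq\ell}$, some $b$
interpolates on $A$ and satisfies
\[
\vartheta^2\nor b^2\kappa^2\le288\,p\,\kappa^2/k^2\le p/2 .
\]
In that case, Lemma~\ref{l:shift}(a) and \eqref{e:R} with $H=\kappa$ give
$\nor R\le e^{-p/2}\le e^{-q\ell/2}$. Altogether,
\[
(\E\nor R^4)^{1/4}\le e^{-cq\ell}.
\]

Next freeze the entries $(X_{ij})_{j\in A}$. Then $h^{[\beta]}$ becomes a local polynomial that does
not involve $i$. Form $\Sigma'$ by fixing $A_2$, and also fixing $i$ with $u_i=0$ and an
independent dummy Gaussian mask. An edge from $j\in A_2$ to a free vertex has new radius at most
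$\exp(\eta(4\ell+u_j^2+\kappa\ell w_j'))$. The induction hypothesis, Lemma~\ref{l:ops}(b) and (i)
bound the error of this part by
\[
\frac U{\Psi_D}\;e^{qs^2/2}\;\E\Big[\nor R\;\Psi_{D'}\prod_{j\in A_2}e^{u_j^2/16}\Big].
\]
By H\"older's inequality with exponents $4,2,4$ and by (ii), this is at most
$e^{O(q)-cq\ell}\,U$. There are at most $N^q$ choices of $\beta$ for each $q\ge1$, so the cheap
monomials contribute at most $e^{-c\ell}U$ in total.

Adding \eqref{e:real} and the bounds of Steps 3 and 4 gives $(1+e^{-c\ell})U\le(1+1/N)U$.
\end{proof}

\section{Proof of Main Results}\label{a:proofs}

\subsection{Main Result (I): the upper bound}\label{a:up}

\begin{proof}[Proof of Thms.~\ref{t:upfast} and \ref{t:up}]
Work on the events of Lemmas~\ref{l:dict} and~\ref{l:stat}. There are $M=\Ot(d)$ centers and
$\Ot(k)$ pivots. Selecting them and storing their kernel matrix costs
$\Ot(\la^{-1/2}d^{3/2}+d^2)$. This is $\Ot(k\sqrt{nd})$, because $\sqrt{nd}=d\la^{-r}$,
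$k\ge\sqrt d$ and $d\le1/\la$.

\smallskip\noindent{\em Function values.} Let $\widehat C'$ and $\mu$ be the operator and the level
of the pivots. Then $\mu/\la\le2(d/k)^{1/\gamma}=2\sqrt k$ and ${\cal N}(\mu)\le k$. From
$\widehat C'(I-P)=0$ we get $(I-P)C(I-P)\preceq2\mu$, and hence $\nor{Z(I-P)}^2\le6\mu$. From
$I-P\preceq\mu(\widehat C'+\mu)^{-1}\preceq2\mu(C+\mu)^{-1}$ we get
$\E\nor{(I-P)K_x}^2\le2\mu k$. So the residual in \eqref{e:split} satisfies
\begin{equation}\label{e:resid}
\sup_x\nor{e(x)}^2\le12\la\sqrt k,\qquad \E\nor{e(x)}^2\le48\la^2k^2 .
\end{equation}
With probability $0.99$, also $\frac1n\sum_i\nor{e(x_i)}^2=O(\la^2k^2)$. The random variable in
{\sc Eval} has mean $\scal a{e(x)}$ and second moment at most $\nor a^2\nor{e(x)}^2$. By
Fact~\ref{f:mean}, {\sc Eval} uses $\Ot(k+m)$ evaluations and
\begin{equation}\label{e:eval}
|\text{\sc Eval}(a,x,m)-f_a(x)|\le\nor a\,\nor{e(x)}/m ,
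\end{equation}
except with probability $e^{-\ell}$. All outputs are clipped to a polynomial range, so this
exception is negligible in the second moments below.

\smallskip\noindent{\em Gradients.} Let $\beta\in{\cal B}$ and $v\in[0,1]^M$. Let $Y$ be the
summand of \eqref{e:grad} at a uniform index $i$. Let $Y_j$ be the same product at the same $i$,
with both function values computed by {\sc Eval} at $m=2^jk$. By \eqref{e:norms}, the first factor
and its estimate are $O(1)$, and $\nor{B\beta}\le c_1\la^{-1/2}$. By \eqref{e:resid} and
\eqref{e:eval}, the error in the first factor is therefore $O(2^{-j})$ for every $i$. The second
factor has mean square at most $v^\top Wv\le4M$. Since $\nor{Bv}\le\sqrt M/\la$, its error has mean
square $O(M4^{-j})$. Hence
\[
\E Y^2=O(M),\qquad \E(Y_j-Y)^2=O(M4^{-j}).
\]
Put $\tau=\sqrt{\eps/M}$, and choose $J$ with $2^J=\Theta(\sqrt M/\tau)$ and
$|\E Y_J-\E Y|\le\tau/2$. Use Fact~\ref{f:mean} to estimate $\E Y_0$ and each $\E(Y_j-Y_{j-1})$,
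$1\le j\le J$, to within $\tau/(2J+2)$. Level $j$ takes $\Ot(2^{-j}\sqrt M/\tau)$ calls, each of
$\Ot(2^jk)$ evaluations. Summing the estimates gives $\scal vg$ to within $\tau$, at cost
\[
\Ot(k\sqrt M/\tau)=\Ot(kd/\sqrt\eps)=\Ot(k\sqrt{nd}).
\]
Also $\nor g=O(1)$. So Fact~\ref{f:jordan} gives, at the same cost up to logarithms, a vector with
$\nor{\widetilde g-g}=O(\tau\sqrt M)=O(\sqrt\eps)$.

\smallskip\noindent{\em Conclusion.} By Lemma~\ref{l:stat}, $\nor{I-W/4}\le61/64$ and
$\widehat\beta\in{\cal B}$. So each iteration multiplies $\nor{\beta-\widehat\beta}$ by at most
$61/64$ and adds $O(\sqrt\eps)$. The initial distance is at most $2c_1$, since $B\succeq I/4$.
After $\ell$ iterations it is $O(\sqrt\eps)$. Lemma~\ref{l:stat} then gives
${\cal R}(f_a)=O(\eps)$ and $\nor a=O(\sqrt\eps/\la)$. By \eqref{e:resid} and \eqref{e:eval},
{\sc Predict} differs from $f_a$ by $O(\nor a^2\la^2)=O(\eps)$ in mean square. The total failure
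probability is at most $0.06+o(1)$.
\end{proof}

\subsection{Main Result (II): the lower bounds}

\begin{proof}[Proof of the training bound in Thms.~\ref{t:lowfast} and \ref{t:low}]
Suppose that $\Ttr+4d\,\Tte\le T$. We derive a contradiction.

\smallskip\noindent{\em Reduction to estimating $\theta$.} Draw $\theta\sim N(0,\delta^2I_d/d)$, so
that $\nor\theta\le2\delta$ with probability $1-o(1)$. Train, and then predict at $4d$ test points.
This is one algorithm with at most $T$ queries on $N$ points. Pass to the ideal experiment. Also
replace the vectors $v$ of the test points by standard Gaussians. This changes probabilities by
$o(1)$, because the $\chi^2$ divergence per point is $\cosh\nor\theta^2-1=O(d^{-2})$.

Let $V$ be the $4d\times d$ matrix of these vectors. Its least singular value is at least
$\sqrt d/2$ with probability $1-o(1)$. If ${\cal R}\le c_0\eps$, then by Lemma~\ref{l:member} and
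Markov's inequality the vector $o$ of predictions satisfies $\nor{o-V\theta}^2\le80\,d\,c_0\eps$
with probability at least $0.9$. Define
\[
{\cal O}(\theta,V)=\{o:\nor{V^+o-\theta}\le\delta/4\}\quad\text{if }\nor\theta\le2\delta,
\qquad {\cal O}(\theta,V)=\emptyset\quad\text{otherwise},
\]
where $V^+$ is the pseudoinverse. Since $\delta^2\ge10^4c_0\eps$, the output lies in
${\cal O}(\theta,V)$ with probability at least $1/2$.

Fix labels for which this remains true. Multiply the pair $(m_i,v_i)$ of each training point by
$y_i$, which changes the entries by known signs. Now all masks are standard Gaussian, and the
training points have $v_i\sim N(\theta,I)$. Let $h^{\cal O}$ be given by Lemma~\ref{l:poly}, with
$X$ the resulting matrix of values of $K_0$.

\smallskip\noindent{\em Separating the vertices of high degree.} Let $h_S^{\cal O}$ collect the
monomials whose set of vertices of degree above $\Delta$ is exactly $S$. Only sets of size at most
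$s_0=4T/\Delta\le384d/\ell^2$ occur. Let $\Pi_j$ keep the monomials of degree above $\Delta$ at
$j$. By Lemma~\ref{l:ops}(a), it has norm at most $2T$. By inclusion and exclusion,
\[
h_S^{\cal O}=\sum_{S'\supseteq S,\ |S'|\le s_0}(-1)^{|S'\setminus S|}
\Big(\prod_{j\in S'}\Pi_j\Big)h^{\cal O}.
\]
So there is $\Lambda=N^{O(s_0)}=e^{O(d/\ell)}$ that bounds both the number of sets $S$ and every
$4\nor{h_S^{\cal O}}$. Grouping outputs by the signs of real and imaginary parts, we also get
\begin{equation}\label{e:mass}
\sum_o|h_S^{\{o\}}(X,\one)|\le\Lambda\qquad\text{for all }X .
\end{equation}

\smallskip\noindent{\em An entire function.} Fix $S$. Let $E=\operatorname{span}\{v_j:j\in S\}$,
and write $\theta=\theta_E+\theta_\perp$ with $\theta_E\in E$ and $\theta_\perp\perp E$. Given
$v_S$, the vector $\theta$ is Gaussian with mean in $E$ and covariance $\sigma^2I$, where
$\sigma^{-2}\le d/\delta^2+|S|\le2d/\delta^2$. So, given $(v_S,\theta_E)$, the part $\theta_\perp$
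is a centered isotropic Gaussian on $E^\perp$ with variance $\sigma^2$.

For real $t$, let $\E_t$ keep the law of the masks and of $(\theta,v_S,V)$, but draw the training
vectors outside $S$ from $N(\theta_E+t\theta_\perp,I)$. Put
\[
F_S(t)=\E_t\,h_S^{{\cal O}(\theta,V)}(X,\one),\qquad\text{so that}\qquad\sum_SF_S(1)\ge\frac12 .
\]
Let $u_j$ be the coordinate of $v_j$ along $\theta_\perp$. The parameter $t$ enters only through
the densities $\phi_{t\nor{\theta_\perp}}(u_i)$ of the training points outside $S$. Therefore $F_S$
extends to an entire function.

\smallskip\noindent{\em It grows slowly.} Let $|t|\le e$. Condition on $\theta,v_S,V$ and on all
components of the $v_i$ orthogonal to $\theta_\perp$. Each entry is then a fixed function of
$\scal{m_i}{m_j}+\vartheta u_iu_j$, and $u_j=0$ on $S$. Apply Prop.~\ref{p:growth} with
$z_0=t\nor{\theta_\perp}$, and with $D_0$ consisting of $S$ and the test points. Given
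$(\theta,v_S)$, the $u_j$ of the test points outside $S$ are independent standard Gaussians. So the
product in the proposition has mean at most $(1+2e^{-\ell/16})^{4d}\le2$, and
\[
|F_S(t)|\le e^{O(d/\ell)}\qquad(|t|\le e).
\]

\smallskip\noindent{\em It is small near zero.} Under $\E_0$, the pair $(X,V)$ is independent of
$\theta_\perp$ given $(v_S,\theta_E)$. For a fixed output $o$, the event $o\in{\cal O}(\theta,V)$
confines $\theta_\perp$ to a ball of radius $\delta/4$. The centered ball has the largest Gaussian
measure, so this event has conditional probability at most
$\Pr(\chi^2_{d-|S|}\le d/8)\le e^{-cd}$. Let $L_t$ be the complex density of $\E_t$ with respect to
$\E_0$. For $|t|\le1/N$ and $\nor\theta\le2\delta$, its conditional second moment is at most
$\exp(n|t|^2\nor\theta^2)\le2$. By \eqref{e:mass} and the Cauchy--Schwarz inequality,
\[
|F_S(t)|\le\E_0\sum_o|h_S^{\{o\}}(X,\one)|\,|L_t|\,\one[o\in{\cal O}(\theta,V)]
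\le\sqrt{2\Lambda}\,\sqrt{\Lambda e^{-cd}}\qquad(|t|\le1/N).
\]

Hadamard's three circles theorem, with radii $1/N$, $1$ and $e$, now gives
\[
\sum_S|F_S(1)|\le\exp\Big(-\frac{cd}{\log N}+O\Big(\frac d\ell\Big)\Big)=o(1).
\]
This contradicts $\sum_SF_S(1)\ge1/2$. Hence $\Ttr+4d\,\Tte>T\asymp k\sqrt{nd}/\log^8n$.
\end{proof}

\begin{proof}[Proof of the prediction bound in Thms.~\ref{t:lowfast} and \ref{t:low}]
We may assume that $1\le t:=\Tte\le\kappa/2$. Fix $\theta$ with $\nor\theta=\delta$, let $u$ be the
coordinate of $v$ along $\theta$, and take $S=\emptyset$. By Lemma~\ref{l:chain} and Gaussian
tails, with probability $1-o(1)$ no set of training points is degenerate and all of them have
$u_j^2\le\ell$. Fix such a sample, together with a trained model that has ${\cal R}\le c_0\eps$.

In the ideal experiment, let $\Phi(z)$ be the probability of a positive prediction, given that the
new point has $u=z$. By Lemma~\ref{l:member}, the prediction is within $\delta$ of $\delta u$,
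except with probability $10^{-3}$. Each of the intervals $[1,2]$ and $[-2,-1]$ contains $u$ with
probability above $0.1$. So $\Phi\ge0.99$ somewhere in the first and $\Phi\le0.01$ somewhere in the
second.

Only the entries in the row of the new point vary. By Lemmas~\ref{l:poly} and~\ref{l:ops}(a), the
probability of a positive prediction is a sum of at most $N^{2t}$ functions. Each is bounded by one
and depends on at most $2t$ of these entries. Condition on the other coordinates of $v$, and apply
Lemmas~\ref{l:interp} and~\ref{l:shift}(a) to each function, with $\nor b^2\le8t\ell/k$. It follows
that $\Phi$ is entire and that $|\Phi(z)|\le e^{t\ell}$ for $|\im z|\le\kappa$. On $\R$ we have
$|\Phi|\le1$. By the three lines theorem, $|\Phi|\le e$ for $|\im z|\le\kappa/(t\ell)$. Cauchy's
estimate gives $|\Phi'|\le et\ell/\kappa$ on $\R$. Since $\Phi$ changes by at least $0.98$ over a
distance at most $4$, we get $t=\Omega(\kappa/\ell)=\Omega(k/\log^6n)$.
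\end{proof}

\subsection{The classical bound}

\begin{proof}[Proof of Prop.~\ref{p:classical}]
Here let $\delta=d^{-r/\gamma}$, with $d$ the largest integer such that $\delta^2\ge10^4c_0\eps$.
Let $x=(a,s)$ be uniform on $[d]\times\{\pm1\}$, and put
$K(x,x')=d^{1-1/\gamma}ss'\one[a=a']$. Let $y=\pm1$ have conditional mean $s\theta_a$, where
$\theta$ is uniform on $\{\pm\delta\}^d$. The operator $C$ has $d$ eigenvalues equal to
$d^{-1/\gamma}$, so these problems lie in ${\cal P}_n(r,\gamma)$. To generate an example, draw
$a_i$ and $y_i$ uniformly. Then let $s_iy_i$ be a coin of mean $\theta_{a_i}$, obtained by
thresholding a private uniform variable.

Call a point \emph{hit} if some off-diagonal query involving it has a nonzero answer. Condition on
all the randomness except $a_i$, and run the algorithm answering zero to every off-diagonal query
involving $i$. This gives a list of $m$ queries, which the true run follows until $i$ is hit. So
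$i$ is hit with probability at most $\min(1,m/d)$, and it is queried at least $\frac12\min(m,d/2)$
times on average. Hence $Q$ queries hit at most $8Q/d$ points in expectation.

If the new point is not hit, the prediction is independent of its sign $s$. Thus
${\cal R}\ge(1-\Tte/d)\delta^2$, which gives $\Tte=\Omega(d)$.

Now predict at $4d$ test points, using $Q=\Ttr+4d\,\Tte$ queries. Condition on all $a_i$, the
training labels, the test inputs and the algorithm's coins, which are jointly independent of
$\theta$. The transcript then depends on $\theta$ only through the coins of the hit training
points. Each has divergence at most $\delta^2$ from a fair coin. By the chain rule, the transcript
carries at most $8Q\delta^2/d$ nats about $\theta$. On the other hand, with probability at least
$1/2$ the test points cover $95\%$ of $[d]$ and at most $d/100$ predictions have the wrong sign.
So $90\%$ of the signs of $\theta$ are recovered, which requires $\Omega(d)$ nats by Fano's
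inequality. Therefore $Q=\Omega(d^2/\delta^2)=\Omega(nd)$.
\end{proof}

\section{Longer comparison with previous works}\label{a:comp}

The question studied here is closest to that of Ciliberto et al.\ \cite{ciliberto}, who compare
quantum and classical solvers at equal statistical accuracy and exclude polylogarithmic running
times. The advantage proved in \cite{liu} is of a different kind. It comes from one kernel that is
conjectured to be hard to evaluate classically, whereas here both machines use the same kernel.
Chen and de Wolf \cite{chen} study norm-constrained regression with access to the coordinates of
the features, which a kernel does not provide. The inference bound of \cite{gilfuster} is stated in
terms of $\nor\alpha_1$. {\sc Eval} improves on it for Nystr\"om models because it reads kernel
values as numbers and uses the stored kernel matrix of the centers.

The algorithm borrows several ideas. The preconditioner is adapted from \cite{falkon}, and
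Lemma~\ref{l:stat} follows the usual analysis of Nystr\"om estimators \cite{less}. Multivariate
mean estimation by Jordan's method is due to \cite{chj}, and it was combined with preconditioning
in \cite{apers}. The basic algorithm of Sect.~\ref{s:alg} is essentially that combination applied
to FALKON. The telescoping sum is quantum multilevel Monte Carlo \cite{an}, and sampling by squared
coefficients is as in \cite{tang}. Our addition is the splitting \eqref{e:split}, which takes the
exponents from $5/4$ and $1/2$ to $13/12$ and $1/3$.

The lower bound starts from the polynomial method \cite{beals}. Extrapolating from a region where
success is very unlikely is familiar from direct product theorems \cite{ksw}. The block diagonal
matrices used in \cite{cms,fwy} are not hard enough here, since quantum search locates the block of
a point with about $\sqrt d$ evaluations, fewer than $k$. This is why we use a dense Gram matrix,
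and why Prop.~\ref{p:growth} is needed.

Our lower bounds treat the kernel as a black box. They do not exclude faster methods for particular
kernels on explicitly given inputs. We also leave open whether the total number of quantum gates
can be brought below $n^{5/4}$ for every kernel.

\end{document}
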